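# Learning Shallow Decision Trees for Data of Low Rank-Width: Hardness and a Square-Root Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of finding a decision tree of minimum depth for Boolean data whose incidence graph has bounded rank-width. Dabrowski et al. (2024) proved that minimizing size is fixed-parameter tractable for this parameter. They stated that minimizing depth is in XP and asked whether it is fixed-parameter tractable too. We show that it is NP-hard already for rank-width 1, and hence not in XP unless P = NP.

We then determine the exponents of the best additive approximation. For every fixed rank-width, a polynomial-time algorithm finds a tree of depth $d+O(\sqrt{d\log N}\,\log^2(2d))$, where $d$ is the minimum depth and $N$ is the number of examples and features. The exponent $1/2$ of $d$ cannot be lowered for rank-width 1 unless P = NP. The exponent $1/2$ of $\log N$ cannot be lowered for rank-width 2 unless NP has quasi-polynomial-time algorithms.

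## Introduction

A *classification instance* (CI) is a set of Boolean vectors, called *examples*, each labelled positive or negative. A *decision tree* (DT) determines the label of an example by querying its coordinates, called *features*, one at a time. The size of a DT measures how long it takes to describe. Its depth measures how many queries a single decision may need.

Minimizing either measure is W[2]-hard parameterized by the optimum (Ordyniak and Szeider 2021). For depth, a logarithmic approximation factor is achievable in general (Cicalese, Laber, and Saettler 2014); see Laber and Nogueira (2004) for hardness of approximation.

Dabrowski et al. (2024) showed that structure in the data helps. They considered the *incidence graph*, which joins each example to the features on which it is 1, and proved that minimizing size is fixed-parameter tractable parameterized by its rank-width. In their conclusion they state, without proof, that the method can be adapted to an XP-algorithm for depth. They leave fixed-parameter tractability for depth open.

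Our first result rules out both, unless P = NP (Theorem 3). Their theorem on size is not affected.

> *Computing a DT of minimum depth is NP-hard for CIs of rank-width 1 and treewidth at most 2.*

Our main result says how much of the tractability survives. Let $d$ be the minimum depth and $N$ the number of examples and features. The *error* of a DT is its depth minus $d$. The following statements are Theorems 8 and 4.

- *For every fixed rank-width, error $O(\sqrt{d\log N}\,\log^2(2d))$ is achievable in polynomial time.*
- *For rank-width 1, error $c_0\sqrt d$ is NP-hard to achieve for some constant $c_0>0$. So is error $d^{1/2-\alpha}\,\mathrm{polylog}\,N$, for every $\alpha>0$.*
- *For rank-width 2 and every $\alpha>0$, error $\sqrt d\,(\log N)^{1/2-\alpha}\,\mathrm{polylog}\,d$ is not achievable in polynomial time, unless NP has quasi-polynomial-time algorithms.*

The algorithm of Dabrowski et al. contracts most nodes of a partial solution and remembers only how many there were. For depth this loses too much. Each node contracted from a path has a subtree hanging from it, and the best way to interleave two paths depends on the depths of all these subtrees. This is a scheduling problem with unboundedly many deadlines. Our lower bounds encode satisfiability in it. Our algorithm shows that it is essentially the only obstacle: a nearly optimal DT can be assembled from polynomially many schedules.

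The closest earlier results that we know concern searching in trees with *weighted* queries. That problem is strongly NP-hard (Dereniowski 2006; Cicalese et al. 2012) and has a quasi-polynomial-time approximation scheme (Dereniowski et al. 2017). Its hardness comes from the query costs, whereas all our queries cost one.

We also use several known ideas. Dereniowski et al. (2017) describe strategies by stored query sequences, and querying until an answer departs from a reference vector is familiar from exact learning (Hegedűs 1995). Reading a cover off the all-zero path of a DT is standard; see Koch, Strassle, and Tan (2023). Our rounding adapts the necklace-splitting algorithm of Alon and Graur (2020), which alternates between taking a basic solution and cutting the fractional pieces.

## Preliminaries

We write $[n]=\{1,\dots,n\}$ and $x^+=\max(x,0)$. Logarithms are binary. For a sequence $\pi$ and a set $A$, let $\pi(A)$ be the first position of $\pi$ that holds an element of $A$, or $\infty$ if there is none. Sequences may contain repetitions.

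**Graphs and Rank-width** The *cut-rank* of a vertex set $U$ is the rank over $\mathrm{GF}(2)$ of the adjacency matrix between $U$ and its complement. It is subadditive and invariant under complementing $U$.

A *decomposition* of a graph is a rooted binary tree $B$ whose leaves are the vertices of the graph. For a node $b$, let $B_b$ be the subtree rooted at $b$ and $V_b$ its set of leaves. The *width* of $B$ is the largest cut-rank of a set $V_b$. The *rank-width* of the graph is the least width of a decomposition. We abbreviate lowest common ancestor to *lca*.

**Classification Problems** A CI over a feature set $F$ is a set $E\subseteq\{0,1\}^F$, partitioned into positive and negative examples. We put $N=|E|+|F|$. A set of examples is *uniform* if they all have the same label, and we assume that the input is not uniform. The incidence graph $G(E)$ joins $e\in E$ to $f\in F$ when $e(f)=1$. Width parameters of $E$ refer to $G(E)$.

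For $x,y\in\{0,1\}^F$, let $\Delta(x,y)$ be the set of features on which they differ. A *support set* is a set of features that meets $\Delta(e,e')$ for every positive $e$ and negative $e'$.

**Proposition 1.** *Fix $k$. For a CI of rank-width at most $k$, a decomposition of width at most $3k+1$ and a smallest support set can be computed in polynomial time.*

The first part is due to Oum and Seymour (2006). The second then follows from the optimization theorem of Courcelle, Makowsky, and Rotics (2000), because being a support set is an $\mathrm{MSO}_1$ property of the vertex-labelled incidence graph.

**Decision Trees** Each inner node of a DT queries a feature and has one child for each answer. Each leaf carries a label. A DT is *for* $E$ if every example reaches a leaf with its own label. Its *depth* is the largest number of queries on a root-to-leaf path, and $d(E)$ is the least depth of a DT for $E$. Branches reached by no example can be pruned, leaving at most $|E|$ leaves.

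| MINIMUM DECISION TREE DEPTH (DTD) | |
|---|---|
| Input: | A CI $E$. |
| Task: | Find a DT for $E$ of depth $d=d(E)$. |

**Satisfiability** Our clauses have exactly three literals, possibly repeated. Under the Exponential Time Hypothesis (ETH), satisfiability of formulas with $m$ clauses cannot be decided in time $2^{o(m)}$ (Impagliazzo, Paturi, and Zane 2001). We write QP for deterministic time $2^{(\log n)^{O(1)}}$.

**Proposition 2** (Feige 1998). *There is $\eta>0$ for which the following is NP-hard. Given a formula with $m$ clauses in which every variable occurs exactly five times, distinguish whether it is satisfiable or every assignment violates at least $\eta m$ clauses.*

## Lower Bounds for Rank-width

This section proves the following two theorems.

**Theorem 3.** *Deciding whether $d(E)\le D$, given $E$ and $D$, is NP-complete. This holds even if $E$ has rank-width 1, treewidth at most 2 and bounded tree-depth, and every example has at most three ones. Under ETH, DTD has no $2^{o(\sqrt N)}$-time algorithm for CIs of rank-width 1 and treewidth at most 2.*

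**Theorem 4.** *There is $c_0>0$ such that the following hold for all fixed $0<\alpha<1/2$ and $a\ge0$.*

1. *Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm has error at most $c_0\sqrt d$, or error $O(d^{1/2-\alpha}\log^aN)$, on CIs of rank-width 1 and treewidth at most 2.*
2. *Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm has error $O(\sqrt d)$ on CIs of rank-width at most 2.*
3. *Unless $\mathrm{NP}\subseteq\mathrm{QP}$, no polynomial-time algorithm has error $O(\sqrt d\,(\log N)^{1/2-\alpha}\log^a(2d))$ on CIs of rank-width at most 2.*

### Informal Description of the Reduction

Take a disjoint union of paths and regard its vertices as features. On each edge $g$, place a group of examples that are 1 on both ends of $g$ and need $w(g)$ further queries to be classified. The all-zero path of a DT must cover the edges, and it must cover heavy edges early.

A path with an even number of vertices has two alternating minimum vertex covers, which will represent the values of a variable. Each clause gets its own time window. A false literal forces more vertices into the early part of that window than a true one. The paths thus interact only by competing for time, so no edges between them are needed. Nesting the construction inside itself increases the gap.

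### Formal Definition of the Instances and Preliminary Results

Let $H$ be a disjoint union of paths with positive integer edge weights $w$. Define
$$\operatorname{val}(H)=\min_\pi\ \max_{g\in E(H)}\bigl(\pi(g)+w(g)\bigr),$$
where $\pi$ ranges over sequences of vertices.

Given a formula $\varphi$ with $m$ clauses and an integer $M\ge1$, put $L=6Mm$ and construct $H$ as follows. For each of the three literals in clause $j$, create $M$ *units*. A unit is a path $u\,v\,u'\,v'$. Its *pivot* is $v$ if the literal is positive and $u'$ if it is negative. The two edges at the pivot get deadline $6Mj-M$, and the third edge gets deadline $6Mj$.

For each variable, concatenate its units, with all negative units before all positive ones. The connecting edges get deadline $L$. This gives one path $u_1v_1u_2v_2\cdots$ per variable, and $2L$ vertices in total. An edge $g$ with deadline $\delta(g)$ gets weight $w(g)=L+1-\delta(g)\in[L]$.

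**Lemma 5.** *If $\varphi$ is satisfiable, then $\operatorname{val}(H)\le L+1$. If $\operatorname{val}(H)\le L+M$, then there are a set of at most $M-1$ variables and an assignment that satisfies every clause containing none of them.*

*Proof.* Given a satisfying assignment, select all vertices $v_i$ for true variables and all vertices $u_i$ for false ones. This is a vertex cover with two vertices in each unit. If the literal of a unit is true, its pivot is selected, and we call the pivot *urgent*. If the literal is false, we call both selected vertices urgent. In either case, the urgent vertices cover both edges at the pivot.

Each clause has $6M$ selected vertices, of which at most $5M$ are urgent. List them clause by clause, with the urgent vertices first within each clause. This meets all deadlines, so $\operatorname{val}(H)\le L+1$.

Now suppose $\operatorname{val}(H)\le L+M$, so that some $\pi$ has $\pi(g)\le\delta(g)+M-1$ for every edge $g$. The set $S$ of vertices in its first $L+M-1$ positions is a vertex cover. The $L$ edges $u_iv_i$ form a matching, so at most $M-1$ of them have both ends in $S$. Call their variables *exceptional*.

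On the path of any other variable, $u_i\in S$ implies $v_i\notin S$, which implies $u_{i+1}\in S$. Hence $S$ cannot contain the pivots of both a negative and a positive unit of that variable. Set a variable to true exactly if $S$ contains the pivot of one of its positive units. Then every unit of a non-exceptional variable whose pivot is in $S$ has a true literal.

It remains to find a unit with its pivot in $S$ for each clause $j$. The first $6Mj-1$ positions of $\pi$ cover all edges with deadline at most $6Mj-M$. They therefore contain at least $6M(j-1)$ vertices from units of earlier clauses, and so at most $6M-1$ vertices from the $3M$ units of clause $j$. One of these units contributes at most one vertex. That vertex covers both edges at the pivot, so it is the pivot. □

We now turn $H$ into CIs $E_\ell(W)$, for integers $\ell,W\ge0$. The CI $E_0(W)$ has $W$ features. Its negative example is the zero vector, and its positive examples are the $W$ unit vectors.

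For $\ell\ge1$, take for each edge $g$ of $H$ a copy $E^g$ of $E_{\ell-1}(W+w(g))$ with its own feature set $F^g$. Add $V(H)$ as further features. Extend each example of $E^g$ by 1 on the two ends of $g$ and by 0 on all other features outside $F^g$. The union of the copies is $E_\ell(W)$.

**Lemma 6.** $W+\ell(\operatorname{val}(H)-1)\le d(E_\ell(W))\le W+\ell(\operatorname{val}(H)+1)$.

*Proof.* For $\ell=0$, the path of the zero vector must query all $W$ features, and this suffices. For $\ell\ge1$, let $d_g=d(E_{\ell-1}(W+w(g)))$.

For the upper bound, query a sequence $\pi$ attaining $\operatorname{val}(H)$ until the first answer 1. For an example of $E^g$, this takes $\pi(g)$ queries. The last vertex queried lies on at most two edges, so one more query identifies $g$. Continue with an optimal DT for $E^g$. After pruning, the depth is at most $\max_g(\pi(g)+1+d_g)$, and induction gives the bound.

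For the lower bound, follow the all-zero answers in any DT for $E_\ell(W)$. Let $i_g$ be the first position on this path that queries a feature of $g\cup F^g$. All examples of $E^g$ follow the path up to that node, which exists because $E^g$ is not uniform. The subtree at that node classifies $E^g$. Features outside $F^g$ are constant on $E^g$, so the subtree has depth at least $d_g$.

Replace each feature of $F^g$ on the all-zero path by an end of $g$. This gives a vertex sequence $\pi$ with $\pi(g)\le i_g$ for all $g$. The depth of the DT is thus at least $\max_g(\pi(g)-1+d_g)$, and induction applies again. □

**Lemma 7.** *For $\ell\ge1$, the CI $E_\ell(0)$ has $N=O(\ell(2L)^{\ell+1})$ and rank-width at most 2. For $\ell=1$, it has rank-width 1, treewidth at most 2, and at most three ones per example.*

*Proof.* There are at most $(2L)^\ell$ copies at level 0, each with at most $2\ell L+1$ vertices. There are at most $2(2L)^\ell$ other features. This bounds $N$.

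We build a decomposition recursively. For a copy at level 0, list its negative example and then the pairs consisting of a positive example and its feature. For a copy at a higher level, traverse the paths of $H$ one after another, listing the vertices and the copies $E^g$ as they are met. In both cases, join the items of the list from left to right.

Each set $V_b$ is then a single vertex, a pair, or a prefix of the list of some copy. A single vertex has cut-rank at most 1. Within a copy at level 0, pairs and prefixes have cut-rank 0. Within a higher copy, the edges leaving a prefix form a star, so the cut-rank is at most 1.

The vertices outside a copy add at most 1 to the cut-rank. Indeed, outside features are constant on its examples, and outside examples are 0 on its features. At the top level nothing lies outside. Hence the width is at most 2, and it is 1 if $\ell=1$.

Finally, $G(E_1(0))$ arises from $H$ by replacing edges with parallel paths of length two and attaching leaves. So it has treewidth at most 2. Its examples have degree at most three. □

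### Proof of the Lower Bounds

*Proof of Theorem 3.* A pruned DT certifies membership in NP. Given a formula $\psi$, let $\varphi$ consist of three copies of $\psi$ on disjoint variables. Take $M=3$ and $E=E_1(0)$.

If $\psi$ is satisfiable, Lemmas 5 and 6 give $d(E)\le L+2$. Conversely, if $d(E)\le L+2$, then $\operatorname{val}(H)\le L+3$. One copy of $\psi$ avoids the at most two variables of Lemma 5, so $\psi$ is satisfiable.

Lemma 7 gives the bounds on the widths and the number of ones. It also gives $N=O(m^2)$, which proves the ETH statement. For NP-hardness, Proposition 2 lets us assume that each variable occurs five times. Each path of $H$ then has 60 vertices. Deleting them from their component of $G(E)$ leaves components with at most two vertices, so the tree-depth is at most 62. □

*Proof of Theorem 4.* Let $\varphi$ be as in Proposition 2. Take $M=\lceil\eta m/5\rceil$ and $E=E_\ell(0)$. Since $5(M-1)<\eta m$, Lemmas 5 and 6 give
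$$d\le\ell(L+2)\ \text{ in the satisfiable case},\qquad d\ge\ell(L+M)\ \text{ in the other case}.$$
We have $L\le30M^2/\eta$. So there is a constant $c_0>0$ such that $c_0\sqrt{\ell d}<\ell(M-2)$ in the satisfiable case, for all $\ell$ and all large $m$. An algorithm whose error in that case is at most $c_0\sqrt{\ell d}$ therefore distinguishes the two cases.

For part 1, take $\ell=1$. Then $N=m^{O(1)}$. Moreover, $d\ge L$ by Lemma 6, since every vertex cover of $H$ has at least $L$ vertices. Hence $d^{1/2-\alpha}\log^aN=o(\sqrt d)$.

For part 2, take $\ell$ to be a sufficiently large constant.

For part 3, take $\ell=\lceil(\log m)^{(a+1)/\alpha}\rceil$. Then $\log N=O(\ell\log m)$, so the reduction and the algorithm run in time quasi-polynomial in $m$. Since $\log(2d)=O(\log m)$, the error is
$$O\bigl(\sqrt d\,\ell^{1/2-\alpha}(\log m)^{a+1/2}\bigr)=O\bigl(\sqrt{\ell d/\log m}\bigr).$$
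This is below $c_0\sqrt{\ell d}$ for large $m$. □

## An Algorithm for Rank-width

We now show that both exponents in Theorem 4 are best possible.

**Theorem 8.** *For every fixed $k$, there is a polynomial-time algorithm that, given a CI $E$ of rank-width at most $k$, finds a DT for $E$ of depth at most*
$$d+O\bigl(\sqrt{d\log N}\,\log^2(2d)\bigr).$$

Throughout this section, hidden constants and degrees of polynomials may depend on $k$.

### Informal Description of the Algorithm

Our DT descends through a balanced decomposition in at most $h+1$ phases, where $h=O(\log N)$. After a constant number of queries at a node, the remaining examples lie in a *cell*. Every cell has a *centre*, a vector from which each of its examples differs only on the features in its own child subtree. We query a stored sequence of features until an answer differs from the centre. That answer tells us which child to enter.

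Each cell gets a weight that estimates the depth still needed there. Its sequence must separate the centres of heavy subcells from its own centre early. We show that an optimal DT yields weights and sequences with this property, up to a factor $1+\varepsilon$ and a delay of $O(1/\varepsilon)$. We then compute almost equally good sequences by rounding a linear program. The weights telescope along every path, so the error is about $\varepsilon d+h/\varepsilon$, ignoring logarithmic factors in $d$.

### Formal Definition of Cells and Preliminary Results

Let $Y$ be a smallest support set. The features of an optimal DT form a support set, so $|Y|\le\min(N,2^d)$. We first balance the decomposition with respect to $Y$, by a standard argument (cf. Courcelle and Kanté 2007). Put $\kappa=4(3k+1)$ and $K=2^\kappa$.

**Lemma 9.** *In polynomial time, one can compute a decomposition $B$ of width at most $\kappa$ and a positive integer $h=O(\min(d,\log N))$ such that every node $b$ with $|V_b\cap Y|\ge2$ has fewer than $h$ proper ancestors.*

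*Proof.* View the decomposition from Proposition 1 as an unrooted tree of maximum degree three. Split it recursively into subtrees by deleting edges. The *boundary* of a subtree is the set of deleted edges incident with it.

If the boundary has four edges, delete an edge that leaves two of them on each side. Both new boundaries then have three edges. Otherwise, delete an edge that leaves at most two thirds of the subtree's $Y$-leaves on each side, or any edge if there is at most one $Y$-leaf. These edges exist because the degree is at most three.

Boundaries never exceed four edges. By subadditivity, the graph vertices in any subtree have cut-rank at most $\kappa$. While the number of $Y$-leaves is at least two, it shrinks by a factor $2/3$ within every two steps. To obtain $B$ from the recursion tree, discard subtrees without graph vertices and suppress nodes with one child. □

Write $E_b=E\cap V_b$ and $F_b=F\cap V_b$. The data matrices on $(E\setminus E_b)\times F_b$ and on $E_b\times(F\setminus F_b)$ have rank at most $\kappa$. Choose a column basis $I_b$ of the first and a column basis $O_b$ of the second. Then:

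- **(I)** Two examples outside $E_b$ that agree on $I_b$ agree on $F_b$.
- **(O)** Two examples in $E_b$ that agree on $O_b$ agree on $F\setminus F_b$.

If $b$ has children $l$ and $r$, the columns $I_l\cup I_r$ span the first matrix. Working from the leaves upwards, we therefore choose $I_b\subseteq I_l\cup I_r$. Put $Q_b=I_l\cup I_r\cup O_b$. For every proper descendant $c$ of $b$ we have $Q_b\cap F_c\subseteq I_c$. Together with (O), this gives:

- **(Q)** Two examples in $E_c$ that agree on $I_c\cup O_c$ agree on $Q_b$.

Partition $E_b$ according to the values on $Q_b$. A *cell at $b$* is a class that meets both $E_l$ and $E_r$. There are at most $K^3N$ cells, and the node of a cell is the lca of its examples. Since $I_c\cup O_c\subseteq Q_c$, property (Q) shows that a cell contains every cell at a lower node that it meets. Thus any two cells are nested or disjoint.

Given a cell $C$ at $b$, choose $e_l\in C\cap E_l$ and $e_r\in C\cap E_r$. The *centre* $z_C\in\{0,1\}^F$ equals $e_r$ on $F_l$ and equals $e_l$ elsewhere. By (I) and (O), it does not depend on the choice. The examples in $C\cap E_l$ agree with $z_C$ outside $F_l$, and those in $C\cap E_r$ agree with it outside $F_r$. The centre need not be an example.

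A *satellite* of $C$ is a cell $C'\subsetneq C$ with $z_{C'}\ne z_C$.

**Lemma 10.** *Let $C$ be a cell at $b$.*

1. *If a feature is constant on a subset of $C$ that meets both $E_l$ and $E_r$, then $z_C$ has that value on the feature.*
2. *Let $c$ be any node. If $b\in B_c$, then $z_C$ agrees on $F\setminus F_c$ with an example in $E_c$. Otherwise, it agrees on $F_c$ with an example outside $E_c$.*
3. *For every satellite $C'$ of $C$, some feature $u(C')$ belongs to $\Delta(z_C,z_{C''})$ for all cells $C''\subseteq C'$.*

*Proof.* For part 1, choose $e_l$ and $e_r$ from the subset. For part 2, use $e_r$ if $c\in B_l$, and use $e_l$ in all other cases.

For part 3, let $C'$ be at $b'$, a proper descendant of $b$. The two centres differ outside $F_{b'}$, or on $F_c$ for a child $c$ of $b'$. In the latter case, part 2 and (I) show that they differ on $I_c\subseteq Q_{b'}$. In both cases they differ on a feature that is constant on $C'$. By part 1, the centres of all cells $C''\subseteq C'$ have this constant value. □

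**Lemma 11.** *Let $Z$ be a set of at most $i$ features, and let $C_1,\dots,C_p$ be pairwise disjoint cells. There are at most $4K^3(i+p)$ distinct pairs $(j,e|_Z)$ with $e\in C_j$.*

*Proof.* Assume $p\ge1$. Mark the leaves in $Z$ and the nodes of the cells, and close the marked set under taking lcas. Fewer than $2(i+p)$ nodes are marked, and none is an example. Deleting them leaves at most $4(i+p)$ components.

Consider a component with top node $c$. Either $B_c$ has no marked node, or the component is $B_c$ minus $B_{c'}$, where $c'$ is the lca of all marked nodes in $B_c$. Divide the examples of the component into at most $K^3$ classes by their values on $I_c\cup O_c\cup I_{c'}$, omitting $I_{c'}$ in the first case.

By (I) and (O), examples in one class agree on $Z$. If one of them lies in $C_j$, then the node of $C_j$ is a proper ancestor of $c$. By (Q), the whole class lies in $C_j$. So each class contributes at most one pair. □

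The next lemma extracts schedules from an optimal DT. Let $1/\varepsilon$ be a positive integer and put $s=4K^3(1+1/\varepsilon)$.

**Lemma 12.** *One can assign to every cell $C$ a weight $w^*(C)\in\{0,\dots,d\}$, a label $\lambda^*(C)$ and a feature sequence $\pi^*_C$ such that:*

1. *every $e\in C$ whose label is not $\lambda^*(C)$ satisfies*
$$\pi_C^*(\Delta(z_C,e))\le(1+\varepsilon)\bigl(s+w^*(C)\bigr);$$
2. *every satellite $C'$ of $C$ with $w^*(C')>0$ satisfies*
$$\pi_C^*(\Delta(z_C,z_{C'}))\le(1+\varepsilon)\bigl(s+(w^*(C)-w^*(C'))^+\bigr).$$

*Proof.* Fix a DT for $E$ of depth $d$. Let $P_C$ be the path followed by $z_C$, and let $\lambda^*(C)$ be the label of its leaf. A vector *leaves* $P_C$ at the first query on which it differs from $z_C$. For a set $R$ of examples, a position on $P_C$ is *$R$-active* if an example of $R$ leaves there.

Let $t(C)$ be the $(s+1)$-st $C$-active position on $P_C$, or $d+1$ if there is none. Put $w^*(C)=d+1-t(C)$. For every $t$,
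$$\text{at most }s+(t-t(C))^+\text{ positions before }t\text{ on }P_C\text{ are }C\text{-active}.\tag{1}$$

Let $f_1,\dots,f_n$ be the features at the $C$-active positions of $P_C$, in order. Consider each inclusion-maximal satellite $\hat C$ of $C$ that has at least $s$ active positions on $P_C$. These positions are also $C$-active. Insert $u(\hat C)$ directly after the feature at the $s$-th of them. The resulting sequence is $\pi_C^*$. Its *$i$-th prefix* consists of $f_1,\dots,f_i$ and the features inserted directly after them.

Suppose that the $i$-th prefix contains $p$ insertions. They come from $p$ pairwise disjoint cells. Each of these cells contains $s$ examples that leave $P_C$ at different features among $f_1,\dots,f_i$, and such examples have different restrictions to these features. Lemma 11 gives $ps\le4K^3(i+p)$, that is, $p\le\varepsilon i$. Hence
$$\text{the }i\text{-th prefix has length at most }(1+\varepsilon)i.\tag{2}$$

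An example of $C$ whose label is not $\lambda^*(C)$ leaves $P_C$, so it differs from $z_C$ on some $f_i$. Part 1 follows from (2) and from (1) with $t=d+1$.

For part 2, let $t=t(C')\le d$, and choose $e\in C'$ that leaves $P_{C'}$ at position $t$. Let $i$ be the number of $C$-active positions before $t$ on $P_C$. We claim that the $i$-th prefix meets $\Delta(z_C,z_{C'})$.

Suppose first that $z_C$ leaves $P_{C'}$ at a position $t'<t$. Then $e$ leaves $P_C$ at $t'$, so this position is $C$-active on $P_C$. Its feature lies in the prefix and separates the two centres.

Otherwise, the two paths have the same first $t-1$ queries and answers. The $s$ positions before $t$ that are $C'$-active on $P_{C'}$ are then $C'$-active on $P_C$. They are also active for the maximal satellite $\hat C\supseteq C'$. Thus $u(\hat C)$ lies in the prefix, and it separates the centres by Lemma 10.

This proves the claim. Since $t-t(C)=w^*(C)-w^*(C')$, part 2 follows from (1) and (2). □

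### Computing the Query Sequences

A *deadline instance* is a family $\mathcal A$ of subsets of $F$ with rational deadlines $1\le\delta(A)\le\Lambda$, where $\Lambda\ge2$. Each set is placed at a node of $B$, and we require the following for every node $c$:

- **(D)** The sets placed outside $B_c$ have at most $K$ different intersections with $F_c$. The sets placed in $B_c$ have at most $K$ different intersections with $F\setminus F_c$.

We call these intersections the *traces* at $c$. The instance is *feasible* if some sequence $\pi$ has $\pi(A)\le\delta(A)$ for all $A\in\mathcal A$.

**Lemma 13.** *There is an algorithm that, given a deadline instance, either fails or returns a sequence $\pi$ of length at most $(1+\varepsilon)\Lambda+\beta$ with*
$$\pi(A)\le(1+\varepsilon)\delta(A)+\beta\quad\text{for all }A\in\mathcal A,$$
*where $\beta=O(\varepsilon^{-1}\log^2\Lambda)$. It never fails on a feasible instance. Its running time is polynomial in the input size, $\Lambda$ and $1/\varepsilon$.*

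*Proof.* If some set is empty, fail. Put $\tau_j=(1+\varepsilon)^j$, and let $J=O(\varepsilon^{-1}\log\Lambda)$ be least with $\tau_J\ge\Lambda$. The *level* of $A$ is the least $j\in[J]$ with $\tau_j\ge\delta(A)$. For this $j$ we have $\tau_j\le(1+\varepsilon)\delta(A)$.

A map $\rho$ from a set of features to $[J]\cup\{\infty\}$ *serves* $A$ if $\rho(f)$ is at most the level of $A$ for some $f\in A$. Its *$j$-th load* is $n_j(\rho)=|\{f:\rho(f)\le j\}|$. A *plan* is a map on $F$ that serves all sets.

A sequence meeting all deadlines gives a plan with $n_j\le\tau_j$ for all $j$. To obtain it, map $f$ to the least $j\in[J]$ such that $f$ occurs by position $\tau_j$, or to $\infty$ if there is none.

*Step 1: minimizing $\sum_jy_jn_j(\rho)$ over plans, for given $y$.* This objective is a sum of costs of individual features. We use dynamic programming on $B$. The *record* of a map $\rho$ on $F_c$ stores:

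- for each trace on $F_c$, the minimum of $\rho$ on that trace;
- for each trace on $F\setminus F_c$, the least level of an unserved set that is placed in $B_c$ and has that trace.

Empty minima are $\infty$. By (D), there are at most $(J+1)^{2K}$ records, and we keep a cheapest map for each. Leaves are handled directly.

The records at the children $l$ and $r$ of $c$ determine the record at $c$. For a set placed outside both $B_l$ and $B_r$, they give the minimum of $\rho$ on its intersection with $F_c$. This determines the entries of the first kind, and also which sets placed at $c$ are served.

Next consider the unserved sets placed in $B_l$ with a common trace at $l$, and let $j$ be their least level. They have a common intersection with $F_r$, whose minimum is stored at $r$. If that minimum is at most $j$, they all become served. Otherwise, their least unserved level remains $j$. Sets placed in $B_r$ are symmetric. At the root, we select a cheapest record with no unserved set.

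*Step 2: finding a distribution on plans.* Minimize $\theta$ over probability distributions on plans, subject to $\mathbb E[n_j]\le\tau_j+\theta$ for all $j\in[J]$. The dual program maximizes $\mu-\sum_jy_j\tau_j$ subject to
$$y\ge0,\qquad\sum_jy_j=1,\qquad\mu\le\sum_jy_jn_j(\rho)\ \text{ for every plan }\rho.$$
Step 1 is a separation algorithm for the dual. The ellipsoid method therefore finds an optimal primal solution, with polynomial support, in polynomial time (Grötschel, Lovász, and Schrijver 1988). If $\theta>0$, the instance is infeasible and we fail.

Otherwise, some plan in the support has $n_J\le\tau_J\le2\Lambda$. Let $S$ be the set of features on which it is finite. Then $|S|\le2\Lambda$, and $S$ meets every set in $\mathcal A$.

*Step 3: rounding.* We maintain a set $X\subseteq F$, a partition of $F$, and for each part a distribution on maps on that part. They satisfy two invariants:

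- Every set of $\mathcal A$ disjoint from $X$ lies within one part and is served by every map in the support of that part.
- For each $j$, the expected $j$-th loads of the parts sum to at most $\tau_j$.

Initially $X=\emptyset$, and the only part is $F$, with the distribution from Step 2. A part is *open* if its support contains at least two maps.

In each round, we first change the probabilities within the current supports, preserving the $J$ total expected loads. With $p$ parts, this is a system of $p+J$ equations in non-negative variables. A basic solution has at most $p+J$ positive variables, and each part needs at least one. So at most $J$ parts remain open. We then process each open part $P$ as follows.

If $|P\cap S|\le1$, add $P\cap S$ to $X$ and give $P$ the constant map $\infty$. Every set contained in $P$ now meets $X$.

Otherwise, choose a node $c$ such that $P\cap F_c$ and $P\setminus F_c$ each contain at most two thirds of $P\cap S$. Such a node is found by descending from the root into the heavier child. Add to $X$ one feature from each non-empty trace at $c$. This adds at most $2K$ features, and afterwards $X$ meets every set that meets both $F_c$ and its complement. Split $P$ into $P\cap F_c$ and $P\setminus F_c$, and restrict the distribution to each.

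Both operations preserve the invariants. After $i$ rounds, every open part contains at most $(2/3)^i|S|$ elements of $S$. So no part is open after $O(\log\Lambda)$ rounds, and then $|X|=O(KJ\log\Lambda)=O(\varepsilon^{-1}\log^2\Lambda)$.

The remaining maps combine into one map $\rho$ with $n_j(\rho)\le\tau_j$ that serves every set missed by $X$. Output $X$, followed by the features with finite $\rho$ in non-decreasing order of $\rho$. A set of level $j$ is met by position $|X|+\tau_j$, and the length is at most $|X|+\tau_J$. □

### Proof of the Upper Bound

*Proof of Theorem 8.* We describe the algorithm for the correct value of $d$. It can try all values in $[|F|]$ and keep the shallowest result, because every completed run gives a DT for $E$. Choose $1/\varepsilon=\lceil\sqrt{d/h}\,\rceil$.

*Weights and sequences.* Process the cells in order of increasing size. For a cell $C$, a number $w\in\{0,\dots,d\}$ and a label $\lambda$, put $\Lambda=(1+\varepsilon)(s+w)$ and form the following sets:

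- For each $e\in C$ whose label is not $\lambda$, place $\Delta(z_C,e)$ at the leaf $e$, with deadline $\Lambda$.
- For each satellite $C'$ of $C$ with $w(C')>0$, place $\Delta(z_C,z_{C'})$ at the node of $C'$, with deadline $(1+\varepsilon)(s+(w-w(C'))^+)$.

The vector $z_C$ is the same in all these sets, so (D) follows from (I), (O) and part 2 of Lemma 10. Let $w(C)$ be the least $w$ for which the algorithm of Lemma 13 succeeds with some label. Call that label $\lambda(C)$ and the returned sequence $\pi_C$. If there is no such $w$, abandon the run.

By induction, $w(C)$ exists and is at most $w^*(C)$. Indeed, take $w=w^*(C)$ and $\lambda=\lambda^*(C)$. Every satellite with $w(C')>0$ has $w^*(C')\ge w(C')>0$, so its deadline is at least the bound in Lemma 12. Thus $\pi^*_C$ shows that the instance is feasible.

Since $s=O(d)$, we may use one value $\beta=O(\varepsilon^{-1}\log^2(2d))$ for all cells.

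*The tree.* Let $R$ always denote the set of examples consistent with the answers so far. The DT stops as soon as $R$ is uniform. Until then, it repeats the following phase.

1. Let $b$ be the lca of $R$, with children $l$ and $r$. Query all features in $Q_b$.
2. If $|F_b\cap Y|\le1$, query $F_b\cap Y$. By (O), the examples in $R$ now agree on the support set $Y$, so the DT stops.
3. Otherwise, if $R\subseteq E_l$ or $R\subseteq E_r$, end the phase.
4. Otherwise, $R$ lies in a cell $C$ at $b$. Query $\pi_C$ in order, and end the phase at the first answer that differs from $z_C$.

If no answer differs in step 4, all remaining examples have label $\lambda(C)$, and the DT stops. If an answer differs, then $R$ lies within $E_l$ or within $E_r$, because an example of $C$ differs from $z_C$ only on its own side.

Successive phases thus use strictly lower nodes. By Lemma 9, there are at most $h+1$ phases, and at most $h$ of them reach step 4. We construct only the branches reached by examples, which takes polynomial time.

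*The depth.* Fix an example. Let $C_1\supsetneq\dots\supsetneq C_q$ be the cells used in step 4 on its path, and let $t_i$ be the number of queries made from $\pi_{C_i}$. Put $W_i=\max_{j\ge i}w(C_j)$ and $W_{q+1}=0$, so that $(w(C_i)-W_{i+1})^+=W_i-W_{i+1}$. We claim that
$$t_i\le(1+\varepsilon)^2(s+W_i-W_{i+1})+\beta.\tag{3}$$

If $W_{i+1}=0$, this is the length bound of Lemma 13. Otherwise, choose $j>i$ with $w(C_j)=W_{i+1}$. By part 1 of Lemma 10, the centre $z_{C_j}$ agrees with all answers given before $\pi_{C_j}$ starts. So it agrees with $z_{C_i}$ on the first $t_i-1$ entries of $\pi_{C_i}$ and differs on the next one. Hence $C_j$ is a satellite of $C_i$, and $t_i=\pi_{C_i}(\Delta(z_{C_i},z_{C_j}))$. The deadline bound of Lemma 13 gives (3).

Sum (3) over $i$, use $W_1\le d$, and add the queries of steps 1 and 2. The depth is at most
$$(1+\varepsilon)^2d+h(4s+\beta)+3\kappa(h+1)+1=d+O\bigl(\varepsilon d+h\varepsilon^{-1}\log^2(2d)\bigr).$$
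We have $\varepsilon d\le\sqrt{dh}$. Since $h=O(d)$, we also have $h/\varepsilon\le\sqrt{dh}+h=O(\sqrt{dh})$. The theorem follows from $h=O(\log N)$. □

## Conclusion

Low rank-width makes the size of a DT tractable, but its depth is NP-hard already for rank-width 1. Unless $\mathrm{NP}\subseteq\mathrm{QP}$, both exponents in the error $\sqrt{d\log N}\,\mathrm{polylog}\,d$ are optimal for polynomial time, for every fixed rank-width bound of at least 2.

Several questions remain. Our hard instances have treewidth 2, and we do not know the complexity of DTD when the incidence graph is a forest. We also do not know whether the factor $\log^2(2d)$ can be removed, or whether rank-width 1 permits error $O(\sqrt d)$. Finally, the degree of our running time depends on $k$ through Step 1 of Lemma 13. It would be interesting to obtain the same error in fixed-parameter time.

## References

Alon, N.; and Graur, A. 2020. Efficient Splitting of Measures and Necklaces. arXiv:2006.16613.

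Cicalese, F.; Jacobs, T.; Laber, E.; and Valentim, C. 2012. The binary identification problem for weighted trees. *Theoretical Computer Science*, 459: 100–112.

Cicalese, F.; Laber, E.; and Saettler, A. M. 2014. Diagnosis determination: decision trees optimizing simultaneously worst and expected testing cost. *Proc. ICML 2014*.

Courcelle, B.; and Kanté, M. M. 2007. Graph Operations Characterizing Rank-Width and Balanced Graph Expressions. *Proc. WG 2007*, 66–75.

Courcelle, B.; Makowsky, J. A.; and Rotics, U. 2000. Linear Time Solvable Optimization Problems on Graphs of Bounded Clique-Width. *Theory of Computing Systems*, 33(2): 125–150.

Dabrowski, K. K.; Eiben, E.; Ordyniak, S.; Paesani, G.; and Szeider, S. 2024. Learning Small Decision Trees for Data of Low Rank-Width. *Proc. AAAI 2024*, 10476–10483.

Dereniowski, D. 2006. Edge ranking of weighted trees. *Discrete Applied Mathematics*, 154(8): 1198–1209.

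Dereniowski, D.; Kosowski, A.; Uznański, P.; and Zou, M. 2017. Approximation Strategies for Generalized Binary Search in Weighted Trees. *Proc. ICALP 2017*. arXiv:1702.08207.

Feige, U. 1998. A Threshold of ln n for Approximating Set Cover. *Journal of the ACM*, 45(4): 634–652.

Grötschel, M.; Lovász, L.; and Schrijver, A. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer.

Hegedűs, T. 1995. Generalized Teaching Dimensions and the Query Complexity of Learning. *Proc. COLT 1995*, 108–117.

Impagliazzo, R.; Paturi, R.; and Zane, F. 2001. Which Problems Have Strongly Exponential Complexity? *Journal of Computer and System Sciences*, 63(4): 512–530.

Koch, C.; Strassle, C.; and Tan, L.-Y. 2023. Properly Learning Decision Trees with Queries Is NP-Hard. *Proc. FOCS 2023*. arXiv:2307.04093.

Laber, E. S.; and Nogueira, L. T. 2004. On the hardness of the minimum height decision tree problem. *Discrete Applied Mathematics*, 144(1–2): 209–212.

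Ordyniak, S.; and Szeider, S. 2021. Parameterized Complexity of Small Decision Tree Learning. *Proc. AAAI 2021*, 6454–6462.

Oum, S.; and Seymour, P. 2006. Approximating clique-width and branch-width. *Journal of Combinatorial Theory, Series B*, 96(4): 514–528.
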